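\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\giv}{\!\mid\!}

\title{Limit laws and Student's $t$ intervals for randomly shifted lattice rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Student's $t$ intervals from a few random shifts of a lattice rule cover well in experiments. We study this for an arbitrary nonrandom sequence of lattice rules in a fixed dimension. We assume that the variance has the order allowed by the decay of the integrand's Fourier coefficients. That holds for all smooth integrands outside finitely many hyperplanes, with or without the baker's transformation. The standardized error then has bounded moments of every order. Each of its limit laws has the form $X+\sqrt V Z$, where $X$ comes from the largest Fourier terms and $Z$ is a standard normal variable independent of $(X,V)$. If the share of the variance due to the largest term tends to zero, then $X=0$ and $V>0$. In that case the error is asymptotically symmetric, its skewness tends to zero, and the 95\% Student's $t$ interval has asymptotic coverage at least 95\% for every number $R\ge2$ of replicates. The limit is then normal in dimension two, but need not be normal in high dimensions.
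\end{abstract}

\section{Introduction}

This paper is about the distribution of the error of a randomly shifted lattice rule. The motivation comes from \cite{ci4rqmc}, a comparison of confidence intervals based on $R$ replicates of a randomized quasi-Monte Carlo (RQMC) estimate with $n$ points. Student's $t$ interval was the most reliable one, for lattice rules as well as for digital nets. Pan and Owen \cite{skew} proposed small skewness as the explanation and bounded the skewness of linearly scrambled nets. They left open the case of lattice rules. They also pointed out that standard coverage theory takes $R\to\infty$ for fixed $n$, whereas applications have small $R$ and large $n$. Here we treat lattice rules, and we obtain coverage results for fixed $R$.

For scrambled nets, Loh \cite{loh} has a central limit theorem under nested scrambling. Pan \cite{pan} shows that under linear scrambling the sign of the error is asymptotically balanced, for a class of infinitely differentiable integrands. Less is known for lattice rules. L'Ecuyer, Munger and Tuffin \cite{lmt} find non-normal limits in dimension $s=1$ and study examples for larger $s$. The limit theorems of \cite{nt} need $R\to\infty$, often at a rate tied to $n$.

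There are related results in number theory. Kesten \cite{kesten} and Dolgopyat and Fayad \cite{df} randomize the lattice as well as the shift and get Cauchy limits. For a given lattice, normal limits have been proved in two-dimensional problems using continued fractions \cite{beck,conze}. Levin \cite{levin} proves one for lattices from number fields using the $S$-unit theorem. Neither tool applies to an arbitrary lattice with $s\ge3$, and we know of no earlier limit theorem in that generality.

We fix $s$ and allow any nonrandom sequence of lattices. We assume that the Fourier coefficients of the integrand have an upper bound of the usual product form, and that the variance has the order this bound allows. Under that assumption we prove three things.
\begin{enumerate}
\item Every standardized moment of the error is bounded uniformly over lattices. Student's $t$ interval therefore has coverage error $O(R^{-1/2})$ uniformly in $n$ (Theorem~\ref{thm:moments}).
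\item Every limit law of the standardized error has the form $X+\sqrt VZ$. Here $X$ comes from the largest Fourier terms, and $Z\sim\mathcal N(0,1)$ is independent of $(X,V)$ (Theorem~\ref{thm:main}).
\item Suppose in addition that the largest Fourier term has a vanishing share of the variance. Then the error is asymptotically symmetric and its limiting excess kurtosis is nonnegative. At nominal levels of $91.7\%$ or more, Student's $t$ interval asymptotically has at least its nominal coverage, uniformly in $R\ge2$ (Corollary~\ref{cor:student}).
\end{enumerate}
Examples show that the extra condition in the third result cannot be dropped, and that its conclusion cannot be strengthened to normality.

The error is a Fourier series over the dual lattice. As in \cite{skew}, its terms are symmetric and uncorrelated, and the difficulty lies in additive relations among the frequencies. We control those relations with an elementary fact about parallelograms of dual vectors. It implies that the only relations that matter among small terms split into pairs whose sums come from a short list. Such pairs change the variance of a normal variable but do not skew it. The same mechanism produces the normal mixture in the Erd\H{o}s--Fortet example for lacunary series \cite{kac}.

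Section~\ref{sec:back} gives notation, our assumption on the integrand, and two known results on Student's statistic. Section~\ref{sec:moments} bounds the moments. Section~\ref{sec:pairs} has the main combinatorial estimate. Section~\ref{sec:limits} finds the limit laws and the coverage. Section~\ref{sec:examples} has examples, and Section~\ref{sec:disc} discusses what remains open.

\section{Background and notation}\label{sec:back}

We write $1{:}s=\{1,\dots,s\}$. The dimension $s$ and a smoothness exponent $\alpha\ge1$ are fixed throughout. The letter $C$ denotes a finite constant that may change from line to line. It may depend on $s$, $\alpha$, the constant $C_0$ below and any subscripts, but not on the lattice. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

\subsection{Lattice rules}

Let $f\in L^2[0,1)^s$ be real with integral $\mu$, and extend it by zero to $\real^s$. Let $L\subset\real^s$ be a lattice with $n$ points per unit volume, and let $\Delta$ be uniform on $\real^s/L$. Our estimate is
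$$\hat\mu=\frac1n\sum_{x\in L}f(x+\Delta).$$
If $L\supseteq\ints^s$, then $L$ is an integration lattice and $\hat\mu$ is the usual randomly shifted lattice rule. A rank one rule has $L=\ints^s+\ints z/n$ for some $z\in\ints^s$. We allow other lattices in order to include the rules of Frolov \cite{frolov}.

The dual lattice is $\Lambda=\{h\mid h\cdot x\in\ints\text{ for all }x\in L\}$, and $\Lambda_*=\Lambda\setminus\{0\}$. We always assume that $\Lambda_*$ has no point in $(-1,1)^s$, which is automatic for integration lattices.

Let $\chi_h=\exp(2\pi \mathrm{i}\,h\cdot\Delta)$ and $\hat f(h)=\int f(x)\exp(-2\pi \mathrm{i}\,h\cdot x)\rd x$. The variance of $\hat\mu$ is $\sigma^2=\sum_{h\in\Lambda_*}|\hat f(h)|^2$, which we assume is positive. The standardized error is
\begin{equation}\label{eq:W}
W=\frac{\hat\mu-\mu}{\sigma}=\sum_{h\in\Lambda_*}u(h)\chi_h,\qquad u(h)=\frac{\hat f(h)}{\sigma},
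\end{equation}
with equality in mean square. For a function $F$ of $\Delta$ we write $\Vert F\Vert_p=\e(|F|^p)^{1/p}$, and $\hat F(d)$ is its coefficient of $\chi_d$.

\subsection{Regular integrands}

Let $r(h)=\prod_j\max(1,|h_j|)$. Two standard figures of merit \cite{nied} are the Zaremba index $\rho=\min_{h\in\Lambda_*}r(h)$ and $P=\sum_{h\in\Lambda_*}r(h)^{-2\alpha}$. We put
$$c(h)=\frac{r(h)^{-\alpha}}{\sqrt P}\quad\text{for $h\in\Lambda_*$},\qquad c(0)=0,\qquad \eta=\max_h c(h)=\frac{\rho^{-\alpha}}{\sqrt P}.$$
Then $\sum_hc(h)^2=1$. Because $P\ge\rho^{-2\alpha}$ and $\alpha\ge1$,
\begin{equation}\label{eq:rc}
r(h)\le\rho/c(h),\qquad h\in\Lambda_*.
\end{equation}

We call the pair $(f,L)$ \emph{regular} with constant $C_0$ if
\begin{equation}\label{eq:regular}
|u(h)|\le C_0\,c(h)\quad\text{for all $h\in\Lambda_*$}.
\end{equation}
A bound $|\hat f(h)|=O(r(h)^{-\alpha})$ gives $\sigma^2=O(P)$, and \eqref{eq:regular} holds when that order is attained. This plays the role of the lower bound on the variance that is assumed in \cite{skew}. For almost any smooth integrand it holds for all integration lattices at once.

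\begin{proposition}\label{prop:smooth}
Let $f$ have continuous mixed partial derivatives on $[0,1]^s$ of order up to two in each variable. Write $\partial^v=\prod_{j\in v}\partial/\partial x_j$.

(a) Suppose that $\int\partial^vf\ne0$ for every nonempty $v\subseteq1{:}s$. Then \eqref{eq:regular} holds with $\alpha=1$ and one constant $C_0$ for all integration lattices.

(b) Suppose that $\int\partial^v\partial^vf\ne0$ for every nonempty $v\subseteq1{:}s$. Then the same is true with $\alpha=2$ for the baker's transformation $g(x)=f(1-|2x_1-1|,\dots,1-|2x_s-1|)$.
\end{proposition}
\begin{proof}
If $h\in\ints^s$ has support $v\ne\varnothing$, then integration by parts gives
$$\hat f(h)=\int\partial^vf(x)\prod_{j\in v}\frac{\exp(-2\pi \mathrm{i}h_jx_j)-1}{2\pi \mathrm{i}h_j}\rd x.$$
So $r(h)|\hat f(h)|$ is bounded. By the Riemann--Lebesgue lemma it tends to a nonzero limit as $\min_{j\in v}|h_j|\to\infty$. Hence there are $\epsilon>0$ and an integer $k\ge1$ with $|\hat f(kh)|\ge\epsilon/r(h)$ for all integer $h\ne0$. Since $k\Lambda\subseteq\Lambda$, we get $\sigma^2\ge\epsilon^2P$.

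For (b), $\hat g(h)=\int f(x)\prod_j\cos(\pi h_jx_j)\rd x$. This is $O(r(h)^{-2})$ after two integrations by parts in each variable of $v$. When all $h_j$ are even it equals
$$\int\partial^v\partial^vf(x)\prod_{j\in v}\frac{1-\cos(\pi h_jx_j)}{(\pi h_j)^2}\rd x,$$
and the same argument applies with $k$ even.
\end{proof}

\subsection{Student's $t$ intervals}

Take $R\ge2$ independent shifts of one lattice. Let $\mathrm{Cov}_R$ be the probability that the two-sided Student's $t$ interval of nominal level $1-\beta$ contains $\mu$. We need two known results.

\begin{theorem}\label{thm:bg}
For $R$ independent copies of a variable $W$ with mean $0$ and variance $1$, the distribution function of the $t$ statistic differs from the standard normal one by at most an absolute constant times $\e(|W|^3)R^{-1/2}$.
\end{theorem}
\begin{proof}
This is from Bentkus and G\"otze \cite{bg}.
\end{proof}

\begin{theorem}\label{thm:bs}
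Let $R\ge2$ and $0<\beta\le0.083$. For $R$ independent normal variables with a common mean and arbitrary positive variances, the two-sided $t$ interval of nominal level $1-\beta$ contains that mean with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
This is from Bakirov and Sz\'ekely \cite{bs}. See also Theorem 1 of \cite{im}.
\end{proof}

\subsection{Levels, masses and weights}

The \emph{level} $\ell(x)$ of $x\in\real$ is the least integer $t\ge0$ with $|x|<2^t$. We have $\ell(x+y)\le\max(\ell(x),\ell(y))+1$. If $\ell(x)\ge\ell(y)+2$, then $\ell(x+y)$ is within $1$ of $\ell(x)$.

For a vector $h$, let $\ell_j(h)=\ell(h_j)$, $\ell(h)=(\ell_1(h),\dots,\ell_s(h))$ and $|\ell(h)|=\sum_j\ell_j(h)$. Then
$$r(h)\le2^{|\ell(h)|}\le2^sr(h).$$
A \emph{box} is the set of $h\in\Lambda_*$ with a given $\ell(h)$. We let $N(h)$ be the number of points in the box of $h$.

For a set $E\subseteq\Lambda_*^k$ of $k$-tuples, its \emph{mass} is $\nu(E)=\sum_E\prod_ic(h_i)^2$ and its \emph{weight} is $\sum_E\prod_ic(h_i)$. Mass is a product probability measure. We put
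$$S_E=\sum_{(h_1,\dots,h_k)\in E}c(h_1)\cdots c(h_k)\,\chi_{h_1+\dots+h_k}\quad\text{and}\quad S=S_{\Lambda_*}.$$
So $\hat S_E(d)$ is the weight of the tuples in $E$ with sum $d$. The weight of all pairs with sum $d$ is
$$w(d)=\sum_hc(h)c(d-h).$$

We say that $G$ \emph{dominates} $F$ if $|\hat F(d)|\le C\hat G(d)$ for all $d$. Expanding the powers then shows that $\Vert F\Vert_p\le C\Vert G\Vert_p$ for even $p$. Regularity says that $S$ dominates $W$.

\section{Moments}\label{sec:moments}

We first show that crowded boxes have little mass. The proof charges each box to a short vector below it, in the spirit of Bykovskii's use of relative minima \cite{byk}.

\begin{lemma}\label{lem:crowd}
We have $N(h)\le C2^{|\ell(h)|}/\rho$. Also $\sum_hN(h)^bc(h)^2\le C_b$ for $0\le b<1$. In particular, $\nu(\{h\mid N(h)>B\})\le CB^{-1/2}$.
\end{lemma}
\begin{proof}
Consider a nonempty box with level vector $\ell$ and $N_\ell$ points. Among all $g\in\Lambda_*$ with $\ell(g)\le\ell$ componentwise, let $g_\ell$ minimize $|\ell(g)|$. This minimum is at least $1$, so we can choose $0\le\ell'\le\ell$ with $|\ell'|=|\ell(g_\ell)|-1$.

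The box is covered by $2^{s+|\ell|-|\ell'|}$ half-open rectangles with sides $2^{\ell'_j}$. Two of its points in one rectangle would have a difference $g$ with $\ell(g)\le\ell'$, contrary to the choice of $g_\ell$. So $N_\ell\le C2^{|\ell|-|\ell(g_\ell)|}$, which gives the first claim. Since $1+b<2\alpha$,
$$\sum_\ell N_\ell^{1+b}2^{-2\alpha|\ell|}
\le C\sum_{g\in\Lambda_*}2^{-(1+b)|\ell(g)|}\sum_{\ell\ge\ell(g)}2^{-(2\alpha-1-b)|\ell|}\le C_bP.$$
This gives the second claim. The third follows by Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:norm}
For even $p\ge2$ and $H\subseteq\Lambda_*$, we have $\Vert S_H\Vert_p\le C_p\,\nu(H)^{1/(2p)}$. In particular, $\sum_dw(d)^2=\Vert S\Vert_4^4\le C$.
\end{lemma}
\begin{proof}
By domination and Fatou's lemma we may suppose that $H$ is finite and $H=-H$. Then all sums below are real.

For real $F$ and $G$, the second derivative of $y\mapsto\Vert G+yF\Vert_p^2$ is at most $2(p-1)\Vert F\Vert_p^2$ by H\"older's inequality. Therefore, as in \cite{rio},
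\begin{equation}\label{eq:smooth}
\Vert G+F\Vert_p^2\le\Vert G\Vert_p^2+(p-1)\Vert F\Vert_p^2\quad\text{when $\e(FG^{p-1})=0$}.
\end{equation}

Let $F_t$ be the part of $S_H$ with $\ell_1(h)=t$, and choose an integer $q$ with $2^{q-1}\ge p$. For $t\ge q$ let $G=F_{t-q}+F_{t-2q}+\cdots$. The frequencies of $G^{p-1}$ have $|h_1|<2^{t-1}$ and those of $F_t$ do not, so $\e(F_tG^{p-1})=0$. Using \eqref{eq:smooth} within each residue class modulo $q$ gives $\Vert S_H\Vert_p^2\le q(p-1)\sum_t\Vert F_t\Vert_p^2$.

Repeating this in the other coordinates bounds $\Vert S_H\Vert_p^2$ by $C_p\sum_\ell\Vert F_\ell\Vert_p^2$, where $F_\ell$ is the part of $S_H$ in box $\ell$. Since $\Vert F_\ell\Vert_\infty\le N_\ell^{1/2}\Vert F_\ell\Vert_2$,
$$\Vert S_H\Vert_p^2\le C_p\sum_{h\in H}N(h)^{1-2/p}c(h)^2
\le C_p\Bigl(\sum_hN(h)^{\frac{p-2}{p-1}}c(h)^2\Bigr)^{1-1/p}\nu(H)^{1/p}.$$
Now apply Lemma~\ref{lem:crowd}.
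\end{proof}

\begin{theorem}\label{thm:moments}
Every regular pair $(f,L)$ with constant $C_0$ has $\e(|W|^p)\le C_p$ for all $p\ge1$. For $0<\beta<1$ and all $R\ge2$,
$$|\mathrm{Cov}_R-(1-\beta)|\le C_\beta R^{-1/2}.$$
\end{theorem}
\begin{proof}
The moment bound follows from Lemma~\ref{lem:norm} because $S$ dominates $W$. It keeps the probability of any atom of $W$ away from $1$. So the sample variance vanishes with probability exponentially small in $R$. The second claim now follows from Theorem~\ref{thm:bg}, because the $t$ quantile is within $O(1/R)$ of the normal one.
\end{proof}

Lattice rules thus differ from linearly scrambled nets, whose kurtosis typically diverges \cite{skew}.

\section{Pairs of dual vectors}\label{sec:pairs}

Our main geometric tool is a gap principle, similar in spirit to those used for unit equations \cite{evertse}. It uses only that differences of dual vectors are dual vectors.

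\begin{lemma}\label{lem:gap}
Let $g\in\Lambda_*$, $J\subseteq1{:}s$ and $K\ge2$. Let $H\subseteq\Lambda_*\setminus\{-g\}$ be such that $r(h)\le K\rho$ and $r(h+g)\le K\rho$ for all $h\in H$. Suppose that
\begin{enumerate}
\item for $j\in J$, we have $|\ell_j(h)-\ell_j(h+g)|\le2$ on $H$, and
\item for $j\notin J$, each of $\ell_j(h)$ and $\ell_j(h+g)$ varies by at most $2$ over $H$.
\end{enumerate}
Then $H$ meets at most $C(\log K)^s$ boxes.
\end{lemma}
\begin{proof}
Fix $h^0\in H$ and let $y=\sum_{j\notin J}|\ell_j(h^0)-\ell_j(h^0+g)|$. Take distinct $h,h'\in H$ and let $x=\Vert\ell(h)-\ell(h')\Vert_1$. Let $m$ be the average of $|\ell(\cdot)|$ over $h$, $h'$, $h+g$ and $h'+g$. Then $m\le\log_2(K\rho)+s$.

Each side of this parallelogram can be written in two ways:
$$g=(h+g)-h=(h'+g)-h'\quad\text{and}\quad h-h'=(h+g)-(h'+g).$$
So the levels of the sides have these upper bounds, up to additive constants:
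\begin{center}
\begin{tabular}{c|cc}
 & $j\in J$ & $j\notin J$\\\hline
$\ell_j(g)$ & $\min(\ell_j(h),\ell_j(h'))$ & $\max(\ell_j(h),\ell_j(h+g))$\\
$\ell_j(h-h')$ & $\max(\ell_j(h),\ell_j(h'))$ & $\min(\ell_j(h),\ell_j(h+g))$
\end{tabular}
\end{center}
Summing over $j$ gives
$$|\ell(g)|\le m+\frac{y-x}2+C\quad\text{and}\quad|\ell(h-h')|\le m+\frac{x-y}2+C.$$
Both left sides are at least $\log_2\rho$. Hence $|x-y|\le\lambda$, where $\lambda=2\log_2K+C$.

If $y\le2\lambda$, then the vectors $\ell(h)$ lie in a ball of radius $3\lambda$ in $\ints^s$. If $y>2\lambda$, then all their mutual distances lie in $[y/2,3y/2]$, and comparing volumes shows that there are at most $7^s$ of them.
\end{proof}

The next lemma lets us find the level of a sum in which large terms cancel.

\begin{lemma}\label{lem:centers}
For $j\in1{:}s$ and $0<\theta<1$ there is a set of at most $2/\theta$ real numbers, called centers, that includes $0$ and has the following property. Let $t(h)$ be the center nearest to $h_j$, with ties broken by a fixed rule, and let $o(h)=h_j-t(h)$. Then $|o(h)|\le|h_j|$, and for every $y\in\real$,
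$$\nu\bigl(\{h\mid |h_j-y|<|o(h)|\}\bigr)\le\theta.$$
\end{lemma}
\begin{proof}
Take $0$ and the quantiles of $h_j$ under $\nu$ at the multiples of $\theta$ in $(0,1)$. Each open interval left after removing the centers has mass at most $\theta$. If $|h_j-y|<|o(h)|$, then $h_j$ is in the same interval as $y$.
\end{proof}

Call $E\subseteq\Lambda_*^2$ \emph{$\delta$-sparse} if $\nu(E)\le\delta$ and $\sup_d\hat S_E(d)\le\delta$. The next result is the core of the paper. It says that a sparse set has few solutions to $a+b=a'+b'$.

\begin{theorem}\label{thm:pairs}
For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$, $s$ and $\alpha$, such that $\Vert S_E\Vert_2\le\epsilon$ for every lattice and every $\delta$-sparse set $E$.
\end{theorem}
\begin{proof}
Let $H=\{h\mid N(h)>B\}$. Pairs with an entry in $H$ contribute at most $2\Vert S_H\Vert_4\Vert S\Vert_4$ to $\Vert S_E\Vert_2$. This is small for large $B$ by Lemmas~\ref{lem:crowd} and~\ref{lem:norm}. So we fix $B$, and from now on the entries of all pairs satisfy $N(h)\le B$.

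A \emph{$j$-label} is a function $\phi$ on $\Lambda_*$ such that $\phi(h)=\phi(h')$ implies $|\ell_j(h)-\ell_j(h')|\le2$. If $\phi$ is a $j$-label, then so is $h\mapsto\phi(-h)$.

A \emph{system of depth $m$} consists of a set $E$ of pairs, $j$-labels $\phi_j$ and $\psi_j$ for each $j\in1{:}m$, and a set $J\subseteq1{:}m$, such that
$$\phi_j(a)=\psi_j(b)\quad\text{for all $(a,b)\in E$ and $j\in J$}.$$
The \emph{key} of $(a,b)$ consists of $a+b$ and the values $\phi_j(a)$ and $\psi_j(b)$ for $j\in1{:}m\setminus J$. The \emph{energy} of the system is the weight of the quadruples $(a,b,a',b')$ in which $(a,b)$ and $(a',b')$ belong to $E$ and have the same key. Energy is a squared Euclidean norm, so its square root is subadditive in $E$.

Let $\ce_m(\delta)$ be the supremum of the energy over all lattices and all systems of depth $m$ with $E$ $\delta$-sparse. At depth $0$ the energy is $\Vert S_E\Vert_2^2$. We show by downward induction on $m$ that $\ce_m(\delta)\to0$ as $\delta\to0$.

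\medskip\noindent\emph{Step 1: depth $s$.}
For $(a,b)\in E$, let $x$ list the common labels for $j\in J$. Let $y$ and $z$ list the remaining labels of $a$ and of $b$. At most $3^sB$ vectors share all $s$ labels. After splitting $E$ into $(3^sB)^2$ parts, we may suppose that $(x,y)$ determines $a=a_{xy}$ and that $(x,z)$ determines $b=b_{xz}$.

Put $p(x,y)=c(a_{xy})^2$ and $q(x,z)=c(b_{xz})^2$, with value $0$ if there is no such vector. These have total at most $1$. Write $p(y)$ and $q(z)$ for their marginals, and $p(x\giv y)$ and $q(x\giv z)$ for their conditionals.

By Cauchy--Schwarz, the pairs with given $(y,z)$ have weight at most $\sqrt{p(y)q(z)}$. Let $d_{yz}$ be a value of $a+b$ with the greatest weight among those pairs. Then the energy is at most
\begin{equation}\label{eq:tri}
\sum_{(x,y,z)\in G}p(y)q(z)\sqrt{p(x\giv y)q(x\giv z)},
\end{equation}
where $G$ is the set of triples with $(a_{xy},b_{xz})\in E$ and $a_{xy}+b_{xz}=d_{yz}$.

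Fix $0<\kappa<1$. We remove three kinds of triples from \eqref{eq:tri}.
\begin{itemize}
\item Those with $p(x\giv y)/q(x\giv z)\notin[\kappa,1/\kappa]$ contribute at most $2\sqrt\kappa$.
\item Those with $p(y)>\kappa$ and $q(z)>\kappa$ contribute at most $\kappa^{-2}\delta$, because $\hat S_E\le\delta$.
\item Any remaining triple with $q(x\giv z)>\kappa$ or $p(x\giv y)>\kappa$ contributes at most $\kappa^{-3/2}p(x,y)q(x,z)$. These total at most $\kappa^{-3/2}\nu(E)\le\kappa^{-3/2}\delta$.
\end{itemize}
By symmetry between $a$ and $b$, it is enough to treat the remaining triples with $p(y)\le\kappa$.

For fixed $z$, those triples form a bipartite graph on the $x$'s and $y$'s. Give its vertices the sizes $\omega(x)=q(x\giv z)$ and $\omega(y)=p(y)$. These are at most $\kappa$, and they total at most $1$ on each side. Let $\pi_z$ be the sum of $\omega(x)\omega(y)$ over the edges. By Cauchy--Schwarz, our triples contribute at most $\sup_z\sqrt{\pi_z}$ to \eqref{eq:tri}. On each edge,
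\begin{equation}\label{eq:edge}
c(a_{xy})^2\ge\kappa\,\omega(x)\omega(y)\ge\min(\omega(x),\omega(y))^3.
\end{equation}

We bound $\pi_z$ by counting common neighbors, as in \cite{kst}. First keep only the edges with $\omega(x)\le\omega(y)$. Fix $y\ne y'$, and consider their common neighbors $x$ with $\omega(x)\ge2^{-k}$. The vector
$$g=a_{xy'}-a_{xy}=d_{y'z}-d_{yz}$$
is nonzero and does not depend on $x$. By \eqref{eq:rc} and \eqref{eq:edge}, Lemma~\ref{lem:gap} applies to the vectors $a_{xy}$ with this $g$, the set $J$ and $K=4^k$. So there are at most $CBk^s$ such $x$.

All the common neighbors of $y$ and $y'$ therefore have total size at most $CB\sum_{2^{-k}\le\kappa}k^s2^{-k}\le CB\sqrt\kappa$. The square of this part of $\pi_z$ is then at most
$$\sum_x\omega(x)\Bigl(\sum_{y\sim x}\omega(y)\Bigr)^2\le\kappa+CB\sqrt\kappa.$$
The edges with $\omega(y)<\omega(x)$ obey the same bound. For them we fix $x\ne x'$, and we use Lemma~\ref{lem:gap} with $g=a_{x'y}-a_{xy}=b_{xz}-b_{x'z}$ and the complement of $J$. Letting $\delta\to0$ and then $\kappa\to0$ shows that $\ce_s(\delta)\to0$.

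\medskip\noindent\emph{Step 2: regrouping a quadruple.}
Let $m<s$ and $j=m+1$. Call a set $T$ of pairs \emph{tied} if there are $j$-labels $\phi$ and $\psi$ with $\phi(a)=\psi(b)$ on $T$.

Take a system of depth $m$ with $E$ $\delta$-sparse and $\delta\le1$. Write the quadruples counted by its energy as $(h_1,h_2,h_3,h_4)=(a,b,-a',-b')$, so that they sum to zero. Fix two positions $k\ne k'$ and a tied set $T$ with $\nu(T)\le\tau$. We claim that the quadruples with $(h_k,h_{k'})\in T$ have weight at most
\begin{equation}\label{eq:regroup}
C\tau^{-2}\delta+C\,\ce_{m+1}(\tau)^{1/2}.
\end{equation}

The quadruples with a given value of $h_k+h_{k'}$ have weight at most $\delta$. If $\{k,k'\}$ is $\{1,2\}$ or $\{3,4\}$, this holds because $\hat S_E\le\delta$. Otherwise $(a',b')$ is a fixed injective function of $(a,b)$, and Cauchy--Schwarz gives the bound $\nu(E)$. At most $C\tau^{-2}$ vectors $d$ have $w(d)>\tau$. So at a cost of $C\tau^{-2}\delta$ we may delete from $T$ the pairs with those sums. This makes $T$ $\tau$-sparse.

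For each $i\le m$, the four positions carry $i$-labels that agree along a fixed perfect matching. It is $\{12,34\}$ if $i\in J$ and $\{13,24\}$ if not. Let $J'$ consist of $j$ and those $i$ whose matching joins $k$ to $k'$. Keep only the pairs of $T$ whose labels agree for these $i$. With the labels of positions $k$ and $k'$ and the set $J'$, this makes $T$ a system of depth $m+1$.

The key of $(h_k,h_{k'})$ in that system is determined by the other two entries of the quadruple. Cauchy--Schwarz over keys bounds our weight by $\ce_{m+1}(\tau)^{1/2}(\sum_dw(d)^2)^{1/2}$. This proves \eqref{eq:regroup}.

\medskip\noindent\emph{Step 3: the induction.}
Suppose that $\ce_{m+1}(\delta)\to0$, and fix $\theta,\tau\in(0,1)$. Call $h$ \emph{heavy} if $\{h'\mid\ell_j(h')=\ell_j(h)\}$ has mass above $\tau$, and \emph{light} otherwise.

The pairs of $E$ with two heavy entries split into at most $\tau^{-2}$ sets on which $\ell_j(a)-\ell_j(b)$ is constant. Each is a system of depth $m+1$, so their energy tends to $0$ with $\delta$. By subadditivity and symmetry, we may now suppose that $b$ is light for every $(a,b)\in E$.

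Take the centers of Lemma~\ref{lem:centers}. Every quadruple has $a_j-a'_j=b'_j-b_j$, and it falls into one of three cases.

(i) $|\ell_j(b)-\ell_j(b')|\le1$. Then $(b,-b')$ lies in one of three tied sets of mass at most $\tau$.

(ii) $|a_j-a_j'|<\max(|o(a)|,|o(a')|)/2$. Then $|\ell_j(a)-\ell_j(a')|\le1$. By Lemma~\ref{lem:centers}, $(a,-a')$ lies in one of three tied sets of mass at most $2\theta$.

(iii) Neither (i) nor (ii) holds. Let $b^*$ be whichever of $b$ and $b'$ has the larger $\ell_j$. Then $\ell_j(b^*)$ is within $1$ of $\ell(a_j-a_j')$. Also $|a_j-a'_j|$ is within a factor of $5$ of the largest of $|o(a)|$, $|o(a')|$ and $|t(a)-t(a')|$. So $\ell_j(b^*)$ is within $4$ of the level of one of these three numbers.

If it is the third number, then $b^*$ lies in a fixed set of mass at most $C\tau/\theta^2$. By H\"older's inequality and Lemma~\ref{lem:norm}, those quadruples have weight at most $C(\tau/\theta^2)^{1/8}$.

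For the first two numbers we use $\phi(h)=(t(h),\ell(o(h)))$. This is a $j$-label, because $\phi(h)=\phi(h')$ gives
$$|h_j'|\le|h_j|+|o(h)|+|o(h')|<3\cdot2^{\ell_j(h)}.$$
One of $\phi(a)$ and $\phi(a')$ equals $(t_0,\ell_j(b^*)+i)$ for some center $t_0$ and some $|i|\le4$. So some two entries of the quadruple lie in one of at most $C/\theta$ tied sets. Each has mass at most $\tau$, because $b^*$ is light.

Applying \eqref{eq:regroup} to all of these tied sets gives
$$\limsup_{\delta\to0}\ce_m(\delta)\le C\Bigl(\ce_{m+1}(2\theta)^{1/2}+\theta^{-1}\ce_{m+1}(\tau)^{1/2}+(\tau/\theta^2)^{1/8}\Bigr).$$
Now let $\tau\to0$ and then $\theta\to0$.
\end{proof}

\section{Limiting distributions}\label{sec:limits}

We now consider a sequence of lattices. We suppress its index, and limits are taken along the sequence unless we say otherwise.

Let $F$ be a sequence of functions of $\Delta$ that is bounded in $L^p$ for every $p<\infty$. We call $F$ \emph{null} if $\sup_d|\hat F(d)|\to0$. We call $F$ \emph{compact} if for each $\epsilon>0$ there is an $M$ such that $F$ is eventually within $\epsilon$ in $L^2$ of a trigonometric polynomial with at most $M$ terms. The frequencies of that polynomial may vary along the sequence.

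We use two facts about these notions. First, the product of a compact sequence and a null sequence is null. This follows by replacing the compact factor by its approximation.

Second, a continuous function of polynomial growth, applied to finitely many compact sequences, gives a compact sequence. Indeed, the moment bounds let us suppose that the function has compact support. We can then replace its arguments by their approximations. Those are uniformly bounded, so the Weierstrass theorem applies.

Both $c$ and $w$ have bounded sums of squares. Pass to a subsequence on which the $i$'th largest value of each converges, for every $i$. If $M\to\infty$ slowly enough, then the lists of the $M$ largest values converge in $\ell^2$, and all other values are $O(M^{-1/2})$. So we can choose thresholds $\zeta\to0$ and $\delta\to0$, and define
$$A=\{h\in\Lambda_*\mid c(h)\le\zeta\},\qquad D=\{d\mid w(d)>\delta\},\qquad U=\sum_{d\in D}w(d)\chi_d,$$
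in such a way that $S-S_A$ and $U$ are compact. Any sequence dominated by one of them is compact too. After increasing $\delta$ to at least $\zeta^{1/4}$, we also have $|D|\zeta\le C\zeta^{1/2}\to0$.

A pair $(h,h')$ is \emph{popular} if $h+h'\in D$. A tuple is \emph{free} if no two of its entries form a popular pair. For $H\subseteq A$, let $Q_k(H)=S_E$, where $E$ is the set of free tuples in $H^k$.

If we remove a maximal matching of popular pairs from a tuple, then what remains is free. So the tuples in $H^k$ with no perfect matching of popular pairs give a series dominated by
\begin{equation}\label{eq:unmatched}
C_k\sum_{0\le2q<k}U^q\,Q_{k-2q}(H).
\end{equation}

\begin{lemma}\label{lem:free}
The sequence $Q_k(A)$ is null for every $k\ge1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:crowd}, the part of $A$ in any one box has mass at most $B\zeta^2+CB^{-1/2}$ for every $B$. So these masses are at most $\tau^{s+1}$ for some $\tau\to0$.

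Put $h\in A$ into $A_j$ for the first $j$ such that $\{h'\in A\mid\ell_j(h')=\ell_j(h)\}$ has mass at most $\tau$. The leftover vectors lie in at most $\tau^{-s}$ boxes, and we add them to $A_1$. This partitions $A$ into sets $A_j=-A_j$ with
\begin{equation}\label{eq:diffuse}
\max_t\nu(\{h\in A_j\mid\ell_j(h)=t\})\le2\tau\to0.
\end{equation}
Let $H=A_1\cup\dots\cup A_{j-1}$, and suppose that $Q_k(H)$ is null for all $k\ge1$. This is trivial for $j=1$. We prove the same for $H\cup A_j$.

\medskip\noindent\emph{Step 1: sets of small mass.}
Fix $m\ge1$, and let $E\subseteq H^m$ consist of free tuples, with $\nu(E)\le m\theta$. We show that $\limsup\Vert S_E\Vert_2$ has a bound that tends to $0$ with $\theta$.

The square $\Vert S_E\Vert_2^2$ is the weight of the tuples $(h_1,\dots,h_m,-h_1',\dots,-h_m')$ that come from two members of $E$ and sum to zero. Those with no perfect matching of popular pairs have weight tending to $0$, because \eqref{eq:unmatched} is null. In the others, every matched pair joins the two halves. So the $h'_i$ are a permutation of $h_1-d_1,\dots,h_m-d_m$ for some $d_i\in D$.

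For a given permutation and given $d_i$, the weight is at most $\nu(E)$ by Cauchy--Schwarz. Let $U_M$ consist of the $M$ largest terms of $U$. The tuples in which some $d_i$ is not a frequency of $U_M$ have weight at most $C_m\e((U-U_M)U^{m-1})$. Hence
$$\limsup\Vert S_E\Vert_2^2\le C_m\bigl(M^m\theta+\limsup\Vert U-U_M\Vert_2\bigr).$$
We take $M$ large and then $\theta$ small.

\medskip\noindent\emph{Step 2: adding $A_j$.}
Let $d$ be any sequence of vectors. We must show that the free $k$-tuples from $H\cup A_j$ with sum $d$ have weight tending to $0$. We may suppose that $h_1,\dots,h_m\in H$ and $h_{m+1},\dots,h_k\in A_j$, where $0\le m<k$.

Two kinds of tuples are negligible. Those with an entry in a set of vanishing mass are negligible by H\"older's inequality and Lemma~\ref{lem:norm}. Those with a pair of entries in a set $T$ of vanishing mass are negligible too. Their weight is at most $C_k\Vert S_{T'}\Vert_2\Vert S^{k-2}\Vert_2$, where $T'$ consists of the unpopular pairs of $T$. Since $\hat S_{T'}\le\delta\to0$, Theorem~\ref{thm:pairs} shows that this tends to $0$.

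By \eqref{eq:diffuse}, we may therefore suppose that $\ell_j(h_{m+1}),\dots,\ell_j(h_k)$ differ pairwise by more than $k+1$. The largest of these levels, say $\ell_j(h_k)$, is then within $1$ of the level of
$$y=d_j-\sum_{i\le m}h_{ij}=\Bigl(d_j-\sum_{i\le m}t(h_i)\Bigr)-\sum_{i\le m}o(h_i).$$
Here we use the centers of Lemma~\ref{lem:centers} for a fixed $\theta$.

By that lemma, the set $E$ of free tuples in $H^m$ with $|y|<\max_i|o(h_i)|$ has mass at most $m\theta$. It is empty if $m=0$. It contributes at most $\Vert S_E\Vert_2\Vert S^{k-m}\Vert_2$, which Step 1 controls.

Outside $E$, the number $|y|$ is within a factor of $m+1$ of the largest of $|o(h_1)|,\dots,|o(h_m)|$ and $|d_j-\sum_it(h_i)|$. There are then two possibilities. One is that $\ell_j(h_k)$ is within $C_k$ of $\ell(o(h_i))$ for some $i\le m$. The other is that it is within $C_k$ of one of at most $(2/\theta)^m$ given numbers. By \eqref{eq:diffuse}, either $(h_i,h_k)$ or $h_k$ lies in a set of vanishing mass, so these tuples are negligible. Letting $\theta\to0$ completes the induction.
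\end{proof}

One more lemma is needed to describe the limiting variance. For $d\in\Lambda$ and $0<\kappa<1$, let
$$A(d,\kappa)=\{h\in A\mid\kappa\le c(h-d)/c(h)\le1/\kappa\}.$$
Outside this set, $c(h)c(h-d)\le\kappa(c(h)^2+c(h-d)^2)$. Therefore
\begin{equation}\label{eq:ratio}
\sum_{h\in A\setminus A(d,\kappa)}c(h)c(h-d)\le2\kappa.
\end{equation}

\begin{lemma}\label{lem:cluster}
Fix $\kappa$. The vectors below may vary along the sequence.

(a) If $d\ne0$, then the $h\in A(d,\kappa)$ with $\max_j|\ell_j(h)-\ell_j(h-d)|\le2$ have vanishing mass.

(b) If $d_1,\dots,d_M$ are distinct and $M=2^s+1$, then $\bigcap_iA(d_i,\kappa)$ has vanishing mass.

(c) If $s\le2$, then $\max_{j,t}\nu(\{h\in A\mid\ell_j(h)=t\})\to0$.
\end{lemma}
\begin{proof}
Suppose that a set $H$ has $c^*=\sup_Hc\to0$. Suppose too that for each $K\ge2$, its members with $c(h)\ge1/K$ meet $O((\log K)^s)$ boxes. Then for every $B$,
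$$\nu(H)\le CB^{-1/2}+O\Bigl(B\sum_{2^{-k}\le c^*}k^s4^{-k}\Bigr),$$
and so $\nu(H)\to0$.

Part (a) follows from this, \eqref{eq:rc} and Lemma~\ref{lem:gap} with $J=1{:}s$. Part (c) follows because $\rho\le r(h)\le K\rho$ leaves $O(\log K)$ choices for $\ell(h)$ once one level is given.

For (b), let $y_j=\min_i|h_j-d_{ij}|$, attained at $i=i(j)$. Then $|h_j-d_{ij}|$ is within a factor of $2$ of $\max(y_j,|d_{ij}-d_{i(j)j}|)$. Let $J_i$ be the set of $j$ for which $y_j$ attains this maximum. Split the vectors $h$ into a bounded number of classes according to all the $i(j)$ and all the $J_i$.

In each class there are $i\ne i'$ with $J_i=J_{i'}$. Lemma~\ref{lem:gap} applies to the vectors $h-d_i$, with $g=d_i-d_{i'}$ and $J=J_i$. So those vectors have vanishing mass. Because $c(h)\le c(h-d_i)/\kappa$, so does the class.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $s\ge1$, $\alpha\ge1$ and $C_0<\infty$. Every sequence of regular pairs $(f,L)$ with constant $C_0$ has a subsequence along which $W$ converges, in distribution and in all moments, to
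$$X+\sqrt V\,Z.$$
Here $V\ge0$, and $Z\sim\mathcal N(0,1)$ is independent of $(X,V)$. Moreover:

(a) $X$ is the limit of the sum of the terms in \eqref{eq:W} with $h\notin A$, and
$$\e(X^2)=\lim_{\epsilon\downarrow0}\,\limsup\sum_{h:|u(h)|>\epsilon}|u(h)|^2.$$

(b) Either $V=0$ almost surely or $V>0$ almost surely.

(c) $V$ is constant if $s\le2$. It is also constant if
\begin{equation}\label{eq:slab}
\max_j\max_{t\ge1}\sum_{h:\ell_j(h)=t}|u(h)|^2\to0.
\end{equation}
\end{theorem}
\begin{proof}
Write $W=\tilde X+\tilde Y$ with $\tilde Y=\sum_{h\in A}u(h)\chi_h$, and let
$$\tilde V=\sum_{h,h'\in A,\ h+h'\in D}u(h)u(h')\chi_{h+h'}.$$
These variables are real. Both $\tilde X$ and $\tilde V$ are compact, being dominated by $S-S_A$ and $U$.

Let $m_k=\e(Z^k)$, which is the number of perfect matchings of $k$ objects. We read $m_k\tilde V^{k/2}$ as $0$ for odd $k$. Then
\begin{equation}\label{eq:wick}
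\tilde Y^k-m_k\tilde V^{k/2}=\sum_{(h_1,\dots,h_k)\in A^k}\bigl(1-\pi(h_1,\dots,h_k)\bigr)\prod_iu(h_i)\chi_{h_i},
\end{equation}
where $\pi$ counts the perfect matchings made of popular pairs.

The terms with $\pi=0$ form a null sequence, by \eqref{eq:unmatched} and Lemma~\ref{lem:free}. If $\pi\ge2$, then some entry has two popular partners. Let $E$ be the set of triples $(h,d-h,d'-h)\in A^3$ with $d,d'\in D$. The triangle inequality over $(d,d')$ gives $\Vert S_E\Vert_2\le|D|^2\zeta^2\to0$. The terms with $\pi\ge2$ are dominated by $C_kS_ES^{k-3}$, so they are null as well. Hence \eqref{eq:wick} is null.

Take a subsequence on which $(\tilde X,\tilde V,\tilde Y)$ converges in distribution to $(X,V,Y)$. All moments are bounded, so they converge too. For bounded continuous $g$, the sequence $g(\tilde X,\tilde V)$ is compact. Multiplying it by \eqref{eq:wick} and taking limits of expectations gives
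$$\e\bigl(g(X,V)Y^k\bigr)=m_k\,\e\bigl(g(X,V)V^{k/2}\bigr).$$
So almost surely $\e(Y^k\giv X,V)=m_kV^{k/2}$ for all $k$. The case $k=2$ gives $V\ge0$. A normal law is determined by its moments, so $Y$ is $\mathcal N(0,V)$ given $(X,V)$. This proves the main claim.

\medskip\noindent\emph{Part (a).}
For fixed $\epsilon$, every $h$ with $|u(h)|>\epsilon$ is eventually outside $A$. By compactness, the terms of $\tilde X$ with $|u(h)|\le\epsilon$ have a limiting mean square that tends to $0$ with $\epsilon$. This gives the formula.

\medskip\noindent\emph{Part (b).}
Suppose that $\e(V)=\lim\sum_A|u(h)|^2>0$. List $\Lambda$ as $d_1=0,d_2,\dots$ in decreasing order of $w$, so that $w(d_i)\le Ci^{-1/2}$. For a finite index set $I\ni1$, let $A(I,\kappa)=\bigcap_{i\in I}A(d_i,\kappa)$. Consider those $I$ for which
$$\limsup\sum_{h\in A(I,\kappa)}|u(h)|^2>0\quad\text{for some $\kappa$}.$$
The set $\{1\}$ qualifies. By Lemma~\ref{lem:cluster}(b), no set with more than $2^s$ members does. Choose a maximal such $I$ and its $\kappa$, and pass to a subsequence on which the sum has a positive limit.

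Let $Y'=\sum_{h\in A(I,\kappa)}\overline{u(h)}\chi_{-h}$. The coefficient of $\chi_{-d_i}$ in $\tilde YY'$ is
$$\gamma_i=\sum_{h\in A(I,\kappa),\ h-d_i\in A}\overline{u(h)}\,u(h-d_i).$$
Here $\gamma_1$ has a positive limit. For $i\notin I$ and any $\kappa'\le\kappa$, inequality \eqref{eq:ratio} and Cauchy--Schwarz give
$$|\gamma_i|\le C\kappa'+\Bigl(\sum_{h\in A(I\cup\{i\},\kappa')}|u(h)|^2\Bigr)^{1/2}.$$
So $\gamma_i\to0$ by the maximality of $I$. We also have $|\gamma_i|\le Ci^{-1/2}$. Therefore $\tilde YY'-\tilde G$ is null, where $\tilde G=\sum_{i\in I}\gamma_i\chi_{-d_i}$ is bounded and compact.

Let $g:\real\to[0,1]$ be continuous and supported in $[-\epsilon,\epsilon]$, with $g(0)=1$. Multiplying the null sequence by $g(\tilde V)\overline{\tilde G}$ gives
\begin{equation}\label{eq:positive}
\limsup\e\bigl(g(\tilde V)|\tilde G|^2\bigr)\le C\limsup\e\bigl(g(\tilde V)|\tilde YY'|\bigr)\le C\,\e\bigl(g(V)V\bigr)^{1/2}\le C\sqrt\epsilon.
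\end{equation}

Pass to a further subsequence on which the $\gamma_i$ for $i\in I$ converge, and $(\tilde V,\tilde G)$ converges in distribution to $(V,G)$. We can also arrange that each integer relation among the $d_i$ with $i\in I$ either holds eventually or fails eventually. Then $(\chi_{-d_i})_{i\in I}$ converges to Haar measure on the subgroup of a torus that those relations define.

That subgroup is connected, because $\real^s$ has no torsion. Its coordinates are distinct characters, because the $d_i$ are distinct. So $G$ is a nonzero trigonometric polynomial on a torus, and $G\ne0$ almost surely. Letting $\epsilon\to0$ in \eqref{eq:positive} gives $\e(\mathbf 1_{\{V=0\}}|G|^2)=0$. Hence $\Pr(V=0)=0$.

\medskip\noindent\emph{Part (c).}
Since $\tilde V$ is compact, it suffices to show that its coefficients at $d\ne0$ tend to $0$ uniformly. The coefficient at $d$ has modulus at most $\sum|u(h)u(h-d)|$, summed over $h$ with $h,h-d\in A$.

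The terms with $\max_j|\ell_j(h)-\ell_j(h-d)|\le2$ have a vanishing sum, by \eqref{eq:ratio} and Lemma~\ref{lem:cluster}(a). For any other term there is a $j$ such that $h$ or $h-d$ has a positive $j$'th level within $1$ of $\ell_j(d)$. Those terms have a vanishing sum by Cauchy--Schwarz and either \eqref{eq:slab} or Lemma~\ref{lem:cluster}(c).
\end{proof}

\begin{corollary}\label{cor:student}
Fix $s$, $\alpha$ and $C_0$, and consider a sequence of regular pairs with constant $C_0$ for which
\begin{equation}\label{eq:lindeberg}
\max_{h\in\Lambda_*}|\hat f(h)|/\sigma\to0.
\end{equation}
This holds in particular if $\eta\to0$. Then:

(a) The skewness $\e(W^3)$ tends to $0$, and $\sup_x|\Pr(W\le x)-\Pr(-W\le x)|\to0$.

(b) For $0<\beta\le0.083$,
$$\liminf\,\inf_{R\ge2}\mathrm{Cov}_R\ge1-\beta.$$

(c) We have $\liminf\e(W^4)\ge3$, and $W$ tends to $\mathcal N(0,1)$ if and only if $\e(W^4)\to3$. This happens if $s\le2$ or if \eqref{eq:slab} holds. When it happens, $\sup_{R\ge2}|\mathrm{Cov}_R-(1-\beta)|\to0$ for every $\beta\in(0,1)$.
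\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, every subsequence has a further subsequence with limit $\sqrt VZ$, where $V>0$ and $\e(V)=1$. This law is symmetric and has a density, which gives (a). Its fourth moment is $3+3\,\mathrm{Var}(V)$, which gives the claims about $W$ in (c).

For fixed $R$, the standardized replicates converge jointly to independent copies of $\sqrt VZ$. The boundary of the coverage event has Lebesgue measure zero, so $\mathrm{Cov}_R$ converges to the coverage for those copies. Conditioning on the $R$ values of $V$ and applying Theorem~\ref{thm:bs} shows that this limit is at least $1-\beta$ when $\beta\le0.083$. It equals $1-\beta$ for every $\beta$ when $V=1$. Theorem~\ref{thm:moments} covers all large $R$, which makes these statements uniform in $R$.
\end{proof}

\section{Examples}\label{sec:examples}

First we check that \eqref{eq:lindeberg} cannot be omitted. For $s=1$, $L=\ints/n$ and $f(x)=x$, the error has a uniform distribution, as in \cite{lmt}. With $R=2$, the absolute value of the $t$ statistic exceeds $y$ with probability $1/(1+y)$. The nominal $95\%$ interval uses $y\approx12.71$, so its coverage is about $92.7\%$ for every $n$.

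Next take $s=2$ and $z=(1,z_2)$, where the reduced fraction $z_2/n$ has partial quotients $q_1,\dots,q_M$. Then $\rho\ge n/(\max_iq_i+2)$ by \cite[Theorem 5.17]{nied}. The convergents supply $M$ distinct dual vectors, the $i$'th having $r(h)\le n/q_i$. Hence
$$\eta^2\le C\max_iq_i^{2\alpha}\Big/\sum_iq_i^{2\alpha}.$$
When this ratio tends to $0$, the integrands of Proposition~\ref{prop:smooth} have asymptotically normal errors. Fibonacci lattices are one example.

There are rank one rules with $\eta\to0$ and nearly optimal error in every dimension $s\ge2$. Take $q_1=\dots=q_M=q$, so that $q^M\le n\le(q+1)^M$, and choose $z_3,\dots,z_s$ one at a time. A vector $h$ with $r(h)<n/q$ and last nonzero coordinate $h_j$ excludes at most $\gcd(h_j,n)$ values of $z_j$. In all, at most $C(n/q)(\log n)^{s-1}$ values are excluded for each divisor of $n$. There are $n^{o(1)}$ divisors, so a choice remains once $q$ is large in terms of $M$. The resulting rule has $\rho\ge n/(q+2)$ and $\eta^2\le C/M$. By Lemma~\ref{lem:crowd}, $P\le C\rho^{-2\alpha}(\log2\rho)^{s-1}$, so $\sqrt P=n^{-\alpha+o(1)}$ as $M\to\infty$.

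Frolov's lattices have $\rho\asymp n$ in every dimension $s\ge2$. For each $\ell$ with $n<2^{|\ell|}\le2n$, Minkowski's theorem gives an $h\in\Lambda_*$ with $\ell(h)\le\ell$. Because $\rho\asymp n$, the vector $\ell(h)$ is within $O(1)$ of $\ell$. So $P$ has order at least $n^{-2\alpha}(\log n)^{s-1}$. By Lemma~\ref{lem:crowd}, the vectors with a given $\ell_j$ contribute $O(n^{-2\alpha}(\log n)^{s-2})$ to $P$. Thus \eqref{eq:lindeberg} and \eqref{eq:slab} hold for regular integrands, and the error is asymptotically normal. One such integrand is $\exp(\sum_j\lambda_jx_j)$ with all $\lambda_j\ne0$, which has $|\hat f(h)|\asymp1/r(h)$ on $\real^s$. This is a relative of Levin's theorem \cite{levin}.

Finally we show that the mixture in Theorem~\ref{thm:main} is needed. We have not tried to make the dimension small.

\begin{proposition}\label{prop:mixture}
Let $s=74$, $\alpha=2$ and $f(x)=\prod_j\bigl(1+2\pi^2(x_j^2-x_j+1/6)\bigr)$. There is a sequence of integration lattices with $\eta\to0$ along which $W$ tends to $\sqrt VZ$ with $V$ not constant.
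\end{proposition}
\begin{proof}
Here $\hat f(h)=r(h)^{-2}$ on $\ints^s$, so $u=c$. It suffices to find lattices with $\eta\to0$ that have a vector $d\ne0$ with $w(d)$ bounded below. The coefficient of $\chi_d$ in $\tilde V$ is then $w(d)-o(1)$, and so $\mathrm{Var}(V)>0$.

For $v=(x,y,z)\in\ints^3$, write $|v|$ for its maximum norm, and let
$$\lambda(v)=\xi x+y+z\sqrt2\quad\text{and}\quad\lambda'(v)=\xi'x+y-z\sqrt2.$$
Take a large integer $T_1$ and let $T_{k+1}=T_k^{96}$. We choose $(\xi,\xi')\in[1,2]\times[3,4]$ and vectors $v_k=(T_k,y_k,z_k)$ and $v_k'=(T_k+1,y_k,z_k)$, with $\gcd(y_k,z_k)=1$, such that
\begin{equation}\label{eq:nest}
T_k^{72}\lambda(v_k)\in[1,2]\quad\text{and}\quad T_k^{72}\lambda'(v'_k)\in[1,2].
\end{equation}

This is done with nested rectangles. The earlier conditions confine $(\xi,\xi')$ to a rectangle with sides of order at least $T_k^{-73/96}$. We need the point
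$$-\Bigl(\frac{y_k+z_k\sqrt2}{T_k},\ \frac{y_k-z_k\sqrt2}{T_k+1}\Bigr)$$
to lie in the middle half of that rectangle. For a suitable $z_k$, this allows an interval of $y_k$ with length of order at least $T_k^{23/96}$. By inclusion and exclusion, such an interval contains an integer prime to $z_k$. Condition \eqref{eq:nest} then defines the next rectangle. Note that $|y_k|\asymp|z_k|\asymp T_k$, and that $|\lambda'(v_k)|\asymp|\lambda(v_k')|\asymp1$.

Given $v=(x,y,z)\ne0$, let $k$ be least with $|v|\le T_k^{24}$, so that $T_k=O(|v|^4)$. Suppose that $v$ is not a multiple of $v_k$. Then $T_kv-xv_k$ is a nonzero vector $(0,y^*,z^*)$ of size $O(T_k|v|)$. Since $|y^{*2}-2z^{*2}|\ge1$,
$$|T_k\lambda(v)-x\lambda(v_k)|=|y^*+z^*\sqrt2|\ge\frac1{CT_k|v|}.$$
The term $x\lambda(v_k)=O(T_k^{-48})$ is negligible here. So $|\lambda(v)|\ge|v|^{-9}/C$. The same bound holds for $\lambda'$ unless $v$ is a multiple of $v'_k$.

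Now let $M$ be large and put $\Theta=T_M^{74}$. Define $h(v)\in\ints^{74}$ to consist of $24$ copies of $v$ followed by two integer linear forms in $v$. These forms are obtained by rounding the coefficients of $\Theta\lambda$ and $\Theta\lambda'$, so the rounding errors are $O(|v|)$. For $k\le M$ we get
$$r(h(v_k))\asymp r(h(v_k'))\asymp T_k^{72}\cdot\Theta T_k^{-72}\cdot\Theta=\Theta^2.$$

Suppose that $v$ is not a multiple of any of these $2M$ vectors. If $|v|\le\Theta^{1/11}$, then the preceding paragraph gives $r(h(v))\ge\Theta^2|v|^6/C$. If $|v|>\Theta^{1/11}$, then $r(h(v))\ge|v|^{24}\ge\Theta^2|v|^2$. Hence
$$\min_{v\ne0}r(h(v))\asymp\Theta^2\quad\text{and}\quad\sum_{v\ne0}r(h(v))^{-4}\asymp M\Theta^{-8}.$$

Let $\Lambda=h(\ints^3)+N!\,\ints^{74}$. These lattices decrease to $h(\ints^3)$ as $N\to\infty$. So for large enough $N$, the additional vectors contribute at most $\Theta^{-8}$ to $P$. Then $\eta^2\asymp1/M$. For $d=h(1,0,0)$ we have
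$$w(d)\ge\sum_{k\le M}c(h(v_k'))\,c(h(v_k))\asymp1.$$
Now let $M\to\infty$ along a subsequence.
\end{proof}

\section{Discussion}\label{sec:disc}

For regular integrands, the error of a randomly shifted lattice rule has two parts. The first comes from the largest Fourier terms. It can have light tails, and it can make Student's $t$ interval undercover when $R$ is small. The second is conditionally normal with mean zero. When the first part is negligible, the limit has zero skewness and nonnegative excess kurtosis, and the interval has at least its nominal coverage at the usual levels. This is the pattern that \cite{skew} describes in the results of \cite{ci4rqmc}. When the first part is not negligible, the coverage error is still $O(R^{-1/2})$ uniformly over lattices.

The sufficient condition $\eta\to0$ does not involve the integrand beyond the choice of $\alpha$. The number $\eta^2$ is the share of the largest term in $P$, so it can be computed along with the usual figures of merit. We have not proved that $\eta\to0$ for the lattices found by component-by-component search when $s\ge3$. Theorems~\ref{thm:moments} and~\ref{thm:main} apply to those lattices in either case.

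Our constants depend on $s$ and $C_0$, and we give no rate of convergence in Corollary~\ref{cor:student}. We also do not know the smallest dimension in which $V$ can fail to be constant. Finally, Proposition~\ref{prop:smooth} does not cover integrands with oblique jumps or kinks, such as some of those in \cite{ci4rqmc}. Their Fourier coefficients do not decay in the product form used here.

\end{document}
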